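# Variable Selection for Partially Linear Additive Model by Modal Regression: Rates Beyond Root-n under Sharply Peaked Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a partially linear additive model with a bounded number of active variables among exponentially many candidates, additive functions of known smoothness $r$, and independent symmetric unimodal errors. The oracle theorem of Xia and Zhang gives the rates $n^{-r/(2r+1)}$ for the functions and $n^{-1/2}$ for the coefficients. We improve both when the error density has a pole or a sharp cusp of index $\kappa\in(0,1)\cup(1,2)$. Under conditions on the design and the signal strength, a modal procedure selects the true model and estimates each function at rate $n^{-r/(\kappa r+1)}$. Its coefficient estimator is asymptotically normal at rate $n^{-(r+1/2)/(\kappa r+1)}$. When the error score is bounded away from the peak, the first rate is minimax, and so is the second if at least two functions are active. With one active function the minimax exponent has a phase transition, which we determine. No error moments are required.

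**Keywords:** High Dimensional Data, Partially Linear Additive Model, Modal Regression, Variable Selection, Non-regular Errors, Minimax Rate

## 1. Introduction

Variable selection in high dimension has two aims: to find the active variables, and to estimate their effects as accurately as the noise permits. Modal regression [2] rewards small residuals, so it should profit from errors that concentrate sharply at zero. This paper determines how much can be gained.

The partially linear additive model is

$$Y=\mu+X^T\beta+\sum_{l=1}^{d}g_l(Z_l)+\varepsilon,\qquad \int_0^1 g_l=0,\tag{1}$$

where $X\in\mathbb R^p$, $Z\in[0,1]^d$, and $\varepsilon$ has density $f$ and is independent of $W=(X,Z)$. We observe $n$ independent copies, and $p,d$ may grow with $n$. Write $u_0(W)=Y-\varepsilon$. The active sets are $S=\{k:\beta_k\ne0\}$ and $T=\{l:g_l\neq0\}$, of sizes $s_1$ and $s_2$.

Xia and Zhang [1] combined modal regression, B-splines and an adaptive bridge penalty. They state the rate $n^{-r/(2r+1)}$, sparsity, and root-$n$ normality. Sherwood and Wang [3] obtained the oracle property for quantile regression in ultra-high dimension. Li, Wang and Nettleton [4] treated ultra-high dimension in both parts of the model. Yu, Levine and Cheng [5] derived minimax rates under Gaussian errors. Loh [6] and Boente and Martínez [7] studied nonconvex robust losses. None of these rates is faster than $n^{-1/2}$ for a coefficient.

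Faster rates are known in other models with non-regular errors. Ibragimov and Has'minskii [8] obtained $n^{-1/\kappa}$ for a location parameter. Adaptive versions for location and linear regression are studied in [9, 10]. Baraud, Birgé and Sart [11] bound a Hellinger-type regression risk, up to logarithms, for errors that may have poles. The exponent $r/(\kappa r+1)$ is familiar from boundary regression [12]. The closest work is that of Reiß and Selk [13]. They obtain the rate $n^{-(r+1/2)/(r+1)}$ for linear functionals of a boundary curve with $r\le1$ and one-sided errors, and note that this rate goes back to Korostelev and Tsybakov. It is the formal case $\kappa=1$ of our rate.

We prove the oracle property at the faster rates, together with lower bounds. To our knowledge, the minimax rates for $\beta$ under poles and cusps, their dependence on $s_2$, and the accompanying normal limit are new. Our estimator is not the bridge estimator of [1], and we assume a symmetric unimodal $f$ and boundedly many active variables. For smooth error densities we recover the usual rates and claim no faster ones.

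Several tools are borrowed. These are local entropy counting in the manner of Le Cam and Birgé (see [11]), partialling out with sample splitting [14, 15], and the use of close pairs of design points [16, 17].

## 2. Variable Selection Method

Throughout, $f$ is symmetric and nonincreasing on $(0,\infty)$. We call $f$ *singular of order* $a\in(-1,0)\cup(0,1/2)$ if it is locally absolutely continuous on $(0,\infty)$ and

$$-f'(t)\le C_0t^{a-1}\quad(t>0),\qquad -f'(t)\ge c_0t^{a-1}\quad(0<t<t_0).$$

The method uses three exponents, which satisfy $\kappa=2\gamma-\tau$ and $\tau\le\gamma\le\kappa\le2$.

| Case | $\gamma$ | $\tau$ | $\kappa$ |
|---|---|---|---|
| pole, $a<0$ | $1+a$ | $1+a$ | $1+a$ |
| cusp, $a>0$ | $1+a$ | $1$ | $1+2a$ |
| regular tuning, allowed for every $f$ | $2$ | $2$ | $2$ |

Choose an integer $K$ and a resolution $\delta$ with

$$K\asymp n^{1/(\kappa r+1)},\qquad \delta\asymp n^{-r/(\kappa r+1)},\qquad\text{so that } n\delta^\kappa\asymp K.\tag{2}$$

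Let $B_k$ be the B-splines of degree $\bar r=\lceil r\rceil-1$ with knots $\mathbb Z/K$, restricted to $[0,1]$. Put $b=\delta$ in the singular cases and $b=1$ under regular tuning. Define

$$\rho(t)=\log\Big(1+\frac{t^2}{b^2}\Big)=2\int_0^\infty\big(1-e^{-t^2/2v^2}\big)e^{-b^2/2v^2}\,\frac{dv}{v}.$$

By this Frullani integral, $\rho$ is the normal-kernel modal loss averaged over bandwidths of order $b$ and larger. Split the sample into halves $I_1,I_2$ of size $N$.

**Step 1 (selection).** A *candidate* is a function

$$u=c+X_{S'}^T\beta'+\sum_{l\in T'}\sum_k\theta_{lk}B_k(Z_l),$$

with $|S'|,|T'|\le\bar s$ and all coefficients in $[-R,R]$. Minimize

$$\sum_{i\in I_1}\rho\{Y_i-u(W_i)\}+L_n\,n\delta^\gamma\,(|S'|+|T'|)\tag{3}$$

over the candidates. Denote a minimizer by $\tilde u$, its index sets by $\hat S,\hat T$, its slope by $\tilde\beta$, and its spline components by $\tilde g_l$.

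**Step 2 (functions).** For $l\in\hat T$ and each knot interval $J$, minimize

$$\sum_{i\in I_2:\,Z_{il}\in J}\rho\{Y_i-\tilde u(W_i)+\tilde g_l(Z_{il})-q(Z_{il})\}$$

over polynomials $q$ of degree at most $\bar r$ with $\sup_J|q|\le4R$. Let $\hat g_l$ be the resulting piecewise polynomial minus its integral. Put $\hat g_l=0$ for $l\notin\hat T$.

**Step 3 (coefficients).** Let $\phi$ be the normal density and $\psi(t)=t\phi(t)$. Regress $X_{\hat S}$ by least squares, within $I_2$, on a linear space $\mathcal V$ of functions of $Z_{\hat T}$. Call the residuals $\hat U_i$. Let $\hat\beta$ be the solution nearest to $\tilde\beta$, among vectors $\beta'$ supported on $\hat S$, of

$$\sum_{i\in I_2}\hat U_i\,\psi\Big(\frac{Y_i-\tilde u(W_i)-X_i^T(\beta'-\tilde\beta)}{h}\Big)=0.\tag{4}$$

If there is no solution, put $\hat\beta=\tilde\beta$. With $\hat e_i$ the argument of $\psi$ at $\hat\beta$, define

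$$\hat A=\frac1N\sum_{I_2}\hat U_iX_{i\hat S}^T\psi'(\hat e_i),\qquad \hat\Gamma=\frac1N\sum_{I_2}\hat U_i\hat U_i^T\psi^2(\hat e_i),\qquad \hat V=\frac{h^2}{N}\hat A^{-1}\hat\Gamma\hat A^{-T}.$$

## 3. Asymptotic Properties of Variable Selection

We use the following conditions.

(B1) $1\le s_1,s_2\le\bar s$. The numbers $|\mu|$, $|\beta_k|$ and the Hölder norms of order $r>0$ of the $g_l$ are at most $R_0$. The constants $\bar s,r,R_0$ are known, and $R$ is a sufficiently large multiple of $R_0$.

(B2) For $|T'|\le2\bar s$, the density of $Z_{T'}$ lies in $[c_0,C_0]$.

(B3) $|X_k|\le C_0$, and $\operatorname{Cov}(X_{S'}\mid Z_{T'})\succeq c_0I$ almost surely for $|S'|,|T'|\le2\bar s$.

(B4) $\log(p+d)=O(K)$.

(B5) $L_n\ge L_0$ and $s_{\min}/(L_n^{1/\gamma}\delta)\to\infty$. Here $s_{\min}$ is the smallest of the numbers $|\beta_k|$, $k\in S$, and $\inf_c(\int|g_l-c|^\gamma)^{1/\gamma}$, $l\in T$.

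(B6) $\dim\mathcal V=o(n)$. When $\hat T=T$, each coordinate of $m(Z_T)=E(X_S\mid Z_T)$ is within $O(K^{-1/2-\eta_0})$ of $\mathcal V$ in $L_2$, for some $\eta_0>0$. In the singular cases $L_0\delta\le h\le\delta\log n$. Under regular tuning $h>0$ is fixed.

The constant $L_0$ is sufficiently large, depending on $f$ and on the constants in (2) and (B1)–(B4).

**Remark 1.** The approximation in (B6) holds with additive step functions on $K$ cells if $m$ is additive with Hölder exponent above $1/2$. It holds with piecewise polynomials of total dimension $n/\log n$ if $m$ is any function of Hölder smoothness $s_2/2$. Singular densities satisfy the error conditions of [1], so the faster rates occur within the error class considered there.

We first give the rates of convergence.

**Theorem 1.** Under (B1)–(B5),

(i) $\|\tilde\beta-\beta\|=O_P(n^{-r/(\kappa r+1)})$;

(ii) $\max_l\|\hat g_l-g_l\|_{L_2}=O_P(n^{-r/(\kappa r+1)})$.

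Next we give sparsity.

**Theorem 2.** Under (B1)–(B5), $P(\hat S=S,\ \hat T=T)\ge1-2e^{-K}$ for large $n$.

For the limit law, put $U=X_S-m(Z_T)$ and $\Sigma=EUU^T$. With $\phi_h(t)=h^{-1}\phi(t/h)$, put $F(h)=E\phi_h''(\varepsilon)$ and $G(h)=E\phi_h'(\varepsilon)^2$, as in [1].

**Theorem 3.** Under (B1)–(B6),

(i) $\hat V^{-1/2}(\hat\beta_S-\beta_S)\xrightarrow{D}N(0,I)$.

(ii) With probability tending to one, the eigenvalues of $\hat V$ are of exact order $h^{2-\kappa}/n$. In particular, for singular $f$ and $h\asymp\delta$,

$$\|\hat\beta-\beta\|=O_P\big(n^{-(r+1/2)/(\kappa r+1)}\big).$$

(iii) Suppose $h/\delta\to\infty$. Let $\bar\beta$ be the average of $\hat\beta$ and its version with $I_1$ and $I_2$ exchanged. Then

$$\{nF(h)^2/G(h)\}^{1/2}\,\Sigma^{1/2}(\bar\beta_S-\beta_S)\xrightarrow{D}N(0,I).$$

For fixed $h$ and additive $m$, part (iii) is the limit stated in [1]. For singular $f$ the factor $G(h)/F(h)^2\asymp h^{2-\kappa}$ tends to zero.

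Finally we give lower bounds. Put

$$r_1=\min(r,1),\qquad\alpha=2\kappa+1/r_1 .$$

Let $\Theta$ consist of the parameters that satisfy (B1), have given active sets $S\ni1$ and $T$, and have $s_{\min}\ge c_1$, where $c_1>0$ is a small constant.

**Theorem 4.** Let $f$ be singular and positive, with $f'/f$ bounded on $[t_0/2,\infty)$. Let the design satisfy (B2), (B3) and $E(X_1\mid Z_T)=0$. In each statement below there is a $c>0$ such that the bound holds for large $n$ and all estimators, even those that know $f$, $S$ and $T$.

(i) For $l\in T$, $\ \sup_\Theta P(\|\hat g_l-g_l\|_{L_2}\ge c\,n^{-r/(\kappa r+1)})\ge c$.

(ii) If $s_2\ge2$ or $\alpha>2$, then $\sup_\Theta P(|\hat\beta_1-\beta_1|\ge c\,n^{-(r+1/2)/(\kappa r+1)})\ge c$.

(iii) If $s_2=1$ and $\kappa<\alpha'<\alpha\le2$, then $\sup_\Theta P(|\hat\beta_1-\beta_1|\ge c\,n^{-(r+1/\alpha')/(\kappa r+1)})\ge c$.

The upper bounds hold along every sequence of parameters in $\Theta$. Hence Theorems 1(ii) and 3(ii) are optimal up to constants in cases (i) and (ii). In particular, the rate $n^{-1/\kappa}$ of the parametric location problem cannot be attained.

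## 4. Estimation Algorithm and Parameter Selection

### 4.1. A Matching Algorithm for One Additive Function

If $T=\{l\}$ and $\alpha<2$, Step 3 can be improved. In this case $\kappa<1/2$. Reserve a fixed fraction of the sample as a third part $I_3$, and set

$$x=K^{-1/\alpha},\qquad t=\delta x(\log n)^{3/\kappa}.$$

Divide each knot interval into $\lceil x^{-1/r_1}\rceil$ equal subcells. Call a subcell *matched at* $\beta'$ if it contains $Z_{il}$ and $Z_{jl}$ for some $i\ne j$ in $I_3$ with

$$\big|Y_i-Y_j-\hat g_l(Z_{il})+\hat g_l(Z_{jl})-(X_i-X_j)^T\beta'\big|\le t.\tag{5}$$

Let $\check\beta$ maximize the number of matched subcells over a grid of mesh $t/\log n$ in $[-R,R]^{\hat S}$.

**Theorem 5.** Let $f$ be singular, $s_2=1$ and $\alpha<2$. Under (B1)–(B5),

$$\|\check\beta-\beta\|=O_P\big(n^{-(r+1/\alpha)/(\kappa r+1)}(\log n)^{1+3/\kappa}\big).$$

Thus, in the setting of Theorem 4 with (B4), the minimax exponent for $\beta$ is

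$$\frac{r+1/2}{\kappa r+1}\quad(s_2\ge2),\qquad\qquad\frac{r+1/\min(\alpha,2)}{\kappa r+1}\quad(s_2=1).$$

### 4.2. Selection of Bandwidth, Knots and Tuning Parameter

Steps 1–3 can be run without knowing $a$. Reserve two further fixed fractions of the sample. On the first, compute a minimizer $\bar u$ of (3) with regular tuning and no penalty. On the second, let $\hat F$ be the average of $\psi'(\{Y_i-\bar u(W_i)\}/h_1)$, where $h_1=n^{-r/(6r+3)}$.

If $\hat F>0$ and $\hat\gamma=\log\hat F/\log h_1$ lies in $(0,\,3/2-(\log n)^{-1/2})$, use the singular tuning with $\hat\gamma$ and $\hat\kappa=\max(\hat\gamma,2\hat\gamma-1)$. Take $L_n$ and $h/\delta$ to be sufficiently large constants. Otherwise use regular tuning.

**Theorem 6.** Suppose $\log(p+d)=O(n^{1/(2r+1)})$. Let $f$ be singular, or have finite Fisher information, in which case set $\gamma=\kappa=2$. If the remaining conditions hold for the true exponents, then Theorems 1, 2, 3(i) and 3(ii) hold for the data-driven procedure, with the probability in Theorem 2 replaced by $1-o(1)$.

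## 5. Examples

The table evaluates the rates for $r=2$. Its entries come from the theorems, not from simulation. The first row shows the rates of [1].

| $f(t)$ proportional to | $\kappa$ | $g_l$ | $\beta$, $s_2\ge2$ | $\beta$, $s_2=1$ |
|---|---|---|---|---|
| a normal or $t$ density | $2$ | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\exp(-\lvert t\rvert^{1/4})$ | $3/2$ | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-5/8}$ |
| $\lvert t\rvert^{-1/3}e^{-\lvert t\rvert}$ | $2/3$ | $n^{-6/7}$ | $n^{-15/14}$ | $n^{-15/14}$ |
| $\lvert t\rvert^{-3/4}e^{-\lvert t\rvert}$ | $1/4$ | $n^{-4/3}$ | $n^{-5/3}$ | $n^{-16/9+o(1)}$ |

Mixing a singular density in the table with any fixed proportion of a Cauchy density, less than one, leaves its row unchanged.

## 6. Proof of Theorems

The constants $c,C>0$ do not depend on $n$, $L_n$ or $h/\delta$, and may change between lines. $E_W$ denotes integration over a new copy of $W$. We often use $|x+y|^\gamma\le2(|x|^\gamma+|y|^\gamma)$.

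### 6.1. Preliminary Lemmas

Put $\xi_t=\rho(\varepsilon-t)-\rho(\varepsilon)$, $\ell(t)=E\xi_t$, and $M_j(t)=E\psi^{(j)}((\varepsilon-t)/h)$.

**Lemma 1.** Fix $C_1$. There is a $\lambda_0>0$ such that, for $|t|\le C_1$ and $|\lambda|\le\lambda_0$,

$$c|t|^\gamma-C\delta^\gamma\le\ell(t)\le C|t|^\gamma,\qquad Ee^{\lambda(\xi_t-\ell(t))}\le e^{C\lambda^2|t|^\tau}.\tag{6}$$

For all real $t$, for $x\in\{b,h\}$ and for $j=0,1,2$,

$$E(1+|\varepsilon-t|/x)^{-2}\le Cx^\tau,\qquad |M_j(t)|\le Ch^\gamma.\tag{7}$$

Moreover $M_0(0)=0$, $M_1(0)\asymp h^\gamma$, and $E\psi^2(\varepsilon/h)\asymp h^\tau$.

*Proof.* Write $f(y)=\nu((|y|,\infty))$ with $\nu=-df$ on $(0,\infty)$. By Fubini's theorem, for $t\ge0$,

$$\ell(t)=\int\nu(dv)\int_0^t\{\rho(v+w)-\rho(v-w)\}\,dw,$$

$$M_0(t)=h\int\Big\{\phi\Big(\frac{t+v}h\Big)-\phi\Big(\frac{t-v}h\Big)\Big\}\nu(dv).$$

The function $\ell$ is even and $M_0$ is odd. The first integrand is nonnegative, and $M_1(0)=2h\int\psi(v/h)\,\nu(dv)>0$.

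Under regular tuning, the first integrand is at least $cw$ when $v$ lies in a compact subset of $(0,\infty)$ of positive $\nu$-measure. Also $|\rho'|\le1$ and $|\rho''|\le2$. Since $b$ and $h$ are fixed, all assertions follow.

Now let $f$ be singular. Then $f(y)\le C|y|^{\tau-1}$, with a matching lower bound near zero. Hence

$$P(|\varepsilon-t|\le x)\le Cx^\tau\quad\text{for all }t\text{ and }x>0.\tag{8}$$

This gives the first bound in (7). With the lower bound on $f$, it also gives $E\psi^2(\varepsilon/h)\asymp h^\tau$.

For $\delta\le t\le t_0$, restrict the formula for $\ell$ to $v\in[t/2,t]$ and $w\in[v/2,v]$. There the integrand is at least $c$, so $\ell(t)\ge ct^{1+a}$. Monotonicity extends this bound to $t\le C_1$. For the upper bound, the integrand is at most $2\log\{(v+w)/|v-w|\}$, whose integral against $v^{a-1}dv$ is $Cw^a$.

Next, $|\xi_t|\le2\log\{1+|t|/\min(|\varepsilon|,|\varepsilon-t|)\}$. By (8),

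$$P(|\xi_t|>y)\le C|t|^\tau(e^{y/2}-1)^{-\tau}.$$

Since $\tau\le1$, this gives $E\xi_t^2e^{\lambda_0|\xi_t|}\le C|t|^\tau$ for $\lambda_0<\tau/2$. Taylor's formula yields the second part of (6).

Finally, differentiate the formula for $M_0$ and substitute $v=hw$:

$$|M_j(t)|\le Ch^{1+a}\int_0^\infty w^{a-1}\big|\phi^{(j)}(t/h+w)-\phi^{(j)}(t/h-w)\big|\,dw\le Ch^\gamma.$$

Here we used the mean value theorem for $w\le1$, and integrability of $\phi^{(j)}$ for $w>1$. Restricting the formula for $M_1(0)$ to $[h,2h]$ gives its lower bound. ∎

**Lemma 2.** Let $v=c'+X_{S'}^T\vartheta+\sum_{l\in T'}v_l(Z_l)$, with bounded $v_l$ and $|S'|,|T'|\le2\bar s$. There are constants $c_*,c_l$ such that $v=c_*+X_{S'}^T\vartheta+\sum_l(v_l+c_l)$ and

$$|c_*|^\gamma+\|\vartheta\|^\gamma+\sum_l\int|v_l+c_l|^\gamma\le CE_W|v|^\gamma.$$

Also $K^{-1}\sum_k|\theta_k|^\gamma\le C\int|\sum_k\theta_kB_k|^\gamma$ for all $\theta$.

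*Proof.* Let $X'$ be a conditionally independent copy of $X_{S'}$ given $Z_{T'}$. By (B3),

$$2c_0\|\vartheta\|^2\le E|(X_{S'}-X')^T\vartheta|^2\le C\|\vartheta\|^{2-\gamma}E_W|v|^\gamma.$$

This bounds $\vartheta$. Then (B2) gives $\int|c'+\sum_lv_l|^\gamma dz\le CE_W|v|^\gamma$. Fix the coordinates other than $z_l$ at a point where the integral over $z_l$ is at most its average. This defines $c_l$, and the bound on $c_*$ follows.

On each knot interval the nonzero B-splines form a rescaled copy of one fixed polynomial basis. The last assertion follows from the equivalence of quasi-norms in finite dimension. ∎

For a set $A$ of covariate values and $N$ observations, define

$$\mathcal D(t)=\sum_i1_A(W_i)\{\rho(\varepsilon_i-t(W_i))-\rho(\varepsilon_i)\}.$$

**Lemma 3.** Suppose $|t(w)|\le C_1$, and $x(w)\in\mathbb R^D$ satisfies $\|x(w)\|_1\le C_1$ on $A$. Let $\lambda=c_\lambda\delta^{\gamma-\tau}$, with $c_\lambda$ a small constant. Then

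$$E\exp\Big\{-\lambda\inf_{\|\theta\|_\infty\le\delta}\mathcal D(t+\theta^Tx)\Big\}\le2^D\exp\big\{N\delta^\kappa E_W1_A(C-c|t/\delta|^\gamma)\big\},$$

$$E\exp\{\lambda\mathcal D(t)\}\le\exp\big\{CN\delta^\kappa E_W1_A(1+|t/\delta|^\gamma)\big\}.$$

*Proof.* Condition on the $W_i$. All sums run over the $n_A$ indices with $W_i\in A$, and $t_i=t(W_i)$, $x_i=x(W_i)$. Let $\bar{\mathcal D}$ be $\mathcal D$ minus its conditional mean. By (6),

$$-\inf_\theta\mathcal D(t+\theta^Tx)\le\sum(C\delta^\gamma-c|t_i|^\gamma)-\bar{\mathcal D}(t)+\mathcal R,$$

where $\mathcal R=\sup_\theta|\bar{\mathcal D}(t+\theta^Tx)-\bar{\mathcal D}(t)|$.

As a function of $\theta^Tx_i$, the $i$th loss has Lipschitz constant $\mathcal L_i=C/(b+|\varepsilon_i-t_i|)$. By (7), $E\mathcal L_i^2\le C\delta^{\tau-2}$. Also $\lambda\delta\mathcal L_i\le C$.

We use the contraction principle [18, Theorem 4.12]. For random signs $\varsigma_i$, contractions $\varphi_i$ vanishing at zero, and convex increasing $\Phi$, it states that

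$$E\Phi\big(\tfrac12\sup_y|\textstyle\sum\varsigma_i\varphi_i(y_i)|\big)\le E\Phi\big(\sup_y|\textstyle\sum\varsigma_iy_i|\big).$$

Symmetrize, apply this inequality, and note that a linear function on a cube is maximal at a vertex. This gives

$$Ee^{2\lambda\mathcal R}\le2^D\max_\theta\prod_iE\cosh(8\lambda\mathcal L_i\theta^Tx_i)\le2^De^{Cn_A\delta^\kappa}.$$

Also $\lambda^2|t_i|^\tau\le c_\lambda\lambda(|t_i|^\gamma+\delta^\gamma)$. For small $c_\lambda$, Cauchy–Schwarz and (6) therefore bound the first conditional expectation by

$$2^D\exp\sum\delta^\kappa(C-c|t_i/\delta|^\gamma).$$

The terms in the exponent are bounded, because $\kappa\ge\gamma$. Integrate over the $W_i$, using $e^{y-z}\le1+Cy-cz$ for bounded $y,z\ge0$. The second inequality follows from (6) in the same way. ∎

### 6.2. Proof of Theorems 1 and 2

Each $g_l$ is within $CK^{-r}$, uniformly, of a spline with coefficients at most $CR_0$ [19]. Hence there is a candidate $u^*$ with index sets $S,T$ and $\|u^*-u_0\|_\infty\le C\delta$.

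Take $A$ to be the whole covariate space and use $I_1$. We claim that, with probability at least $1-2e^{-K}$,

$$\mathcal D(u^*-u_0)\le Cn\delta^\gamma,\qquad\mathcal D(u-u_0)\ge cnE_W|u-u_0|^\gamma-Cn\delta^\gamma\ \text{ for all candidates }u.\tag{9}$$

The first bound follows from Lemma 3 and Markov's inequality, since $K/\lambda\asymp n\delta^\gamma$.

For the second, fix $S',T'$. Let $x(W)$ list the constant, the linear variables in $S\cup S'$, and the B-splines of the variables in $T\cup T'$. It has $D\le CK$ entries and bounded $\ell_1$ norm. By Lemma 2, each candidate has a representation $u-u^*=\theta^Tx$ with

$$K^{-1}\sum_k|\theta_k|^\gamma\le CE_W|u-u^*|^\gamma.$$

Cover these vectors by cubes $Q_j=2\delta j+[-\delta,\delta]^D$, $j\in\mathbb Z^D$, keeping only the cubes that contain such a vector. Put

$$\zeta_j=\delta^{-\gamma}E_W|u^*-u_0+2\delta j^Tx|^\gamma.$$

Then $\sum_k|j_k|^\gamma\le CK(1+\zeta_j)$. Also, every candidate represented in $Q_j$ has $E_W|u-u_0|^\gamma\le C\delta^\gamma(1+\zeta_j)$. Lemma 3 gives, for any $C_2$,

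$$P\Big\{\lambda\inf_{\theta\in Q_j}\mathcal D(u^*-u_0+\theta^Tx)\le K(c\zeta_j-C_2)\Big\}\le\exp\Big\{(C-C_2)K-c\sum_k|j_k|^\gamma\Big\}.$$

Summing over $j$ costs a factor $C^D$. Summing over $S',T'$ costs $e^{CK}$, by (B4). A large $C_2$ proves (9).

On the event (9), comparing $\tilde u$ with $u^*$ in (3) gives

$$cE_W|\tilde u-u_0|^\gamma+L_n\delta^\gamma(|\hat S|+|\hat T|-s_1-s_2)\le C\delta^\gamma.\tag{10}$$

Thus $E_W|\tilde u-u_0|^\gamma\le C(1+L_n)\delta^\gamma$. By Lemma 2 and (B5), no active variable is omitted. If $L_0>C$, then (10) also excludes every additional variable. This proves Theorem 2. Returning to (10),

$$E_W|\tilde u-u_0|^\gamma\le C\delta^\gamma,\qquad\|\tilde\beta-\beta\|\le C\delta,\tag{11}$$

which proves Theorem 1(i).

For Theorem 1(ii), condition on $I_1$ in the event (9). Fix $l\in T$ and a knot interval $J$, and take $A=\{Z_l\in J\}$. By Lemma 2 and (B2),

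$$\tilde u-u_0=(\tilde g_l-g_l+c_l)+e,\qquad E_W1_A|e|^\gamma\le C\delta^\gamma/K,\qquad|c_l|\le2R+o(1).$$

Here $e$ collects the constant, the linear part and the other components. The residual in Step 2 is $\varepsilon-\{e+q-(g_l-c_l)\}$.

The Taylor polynomial $q^*$ of $g_l-c_l$ on $J$ is feasible and has error at most $C\delta$. Expand $q-q^*$ in monomials of the rescaled coordinate of $J$. Cover the feasible coefficient vectors by cubes $Q_j$, $j\in\mathbb Z^{\bar r+1}$. At the centre of $Q_j$, the function $t=e+q-g_l+c_l$ satisfies

$$E_W1_A|t/\delta|^\gamma\ge(c\|j\|^\gamma-C)/K.$$

If the minimizer $\hat q$ lies in $Q_j$, then the infimum of $\mathcal D$ over $Q_j$ is at most its value at $q^*$. Apply Markov's inequality with exponent $\lambda/2$, Cauchy–Schwarz, and both parts of Lemma 3. As $N\delta^\kappa\asymp K$, this event has probability at most $Ce^{-c\|j\|^\gamma}$. Hence

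$$P\big(\sup_J|\hat q-q^*|>y\delta\ \big|\ I_1\big)\le Ce^{-cy^\gamma}\qquad(y>0).\tag{12}$$

Integrate (12) and average over $J$. Centring does not increase the $L_2$ error, so $E(\|\hat g_l-g_l\|_{L_2}^2\mid I_1)\le C\delta^2$. ∎

### 6.3. Proof of Theorem 3

Condition on $I_1$ in the event (9), and drop the subscript $S$. The function

$$\Delta=\tilde u-u_0-X^T(\tilde\beta-\beta)$$

depends only on $Z_T$. Put $e=\min(1,|\Delta|/h)$ and $\epsilon=(\delta/h)^{\gamma/2}$. By (11), $E_We^2\le C\epsilon^2$. By (B6), $h^\kappa\epsilon^2\to0$ and $nh^\kappa\to\infty$.

With $\beta'=\beta+hv$, equation (4) reads $\mathcal S(v)=0$, where

$$\mathcal S(v)=\frac1N\sum\hat U_i\,\psi\Big(\frac{\varepsilon_i-\Delta_i}h-X_i^Tv\Big).$$

Let $\mathbf P$ be the projection matrix of Step 3 and $\|\cdot\|_N$ the empirical norm. We have $\hat U-U=(I-\mathbf P)m-\mathbf PU$. Given the $Z_{iT}$, the $U_i$ are independent, centred and bounded. Therefore

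$$\|(I-\mathbf P)m\|_N=O_P(K^{-1/2-\eta_0}),\qquad\|\hat U-U\|_N=o_P(1),\qquad\|\hat U\|_N\le C.\tag{13}$$

*The score.* Put $\psi_i=\psi((\varepsilon_i-\Delta_i)/h)$ and $\mathbf M=(M_0(\Delta_i))_i$. Lemma 1 gives $|M_0(\Delta_i)|\le Ch^\gamma e_i$. The mean of $\mathcal S(0)$ given the covariates is

$$N^{-1}U^T(I-\mathbf P)\mathbf M+N^{-1}m^T(I-\mathbf P)\mathbf M.$$

Given the $Z_{iT}$, the first term is centred, and it is $O_P(h^\gamma\epsilon n^{-1/2})$. The second is $O_P(K^{-1/2-\eta_0}h^\gamma\epsilon)$ by Cauchy–Schwarz. After division by $(h^\tau/n)^{1/2}$, these bounds have orders

$$h^{\kappa/2}\epsilon\qquad\text{and}\qquad K^{-\eta_0}(h/\delta)^{(\kappa-\gamma)/2}.$$

Both tend to zero. In the centred part of $\mathcal S(0)$, (7) and (13) allow us to replace $\hat U$ by $U$. Thus

$$\mathcal S(0)=\frac1N\sum U_i\{\psi_i-M_0(\Delta_i)\}+o_P\big((h^\tau/n)^{1/2}\big).\tag{14}$$

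By (7),

$$E[\{\psi_i-\psi(\varepsilon_i/h)\}^2\mid W_i]\le Ch^\tau e_i^2.\tag{15}$$

So the summands in (14) have covariance

$$\Gamma_0=E\psi^2(\varepsilon/h)\,\{\Sigma+O(\epsilon)\}.$$

They are bounded and $nh^\tau\to\infty$. For large $L_0$, Lindeberg's theorem therefore applies.

*The derivative.* Let $A(v)=-\nabla\mathcal S(v)$, and let $\bar A(v)$ be its mean given the covariates. On $\|v\|\le1$, every fixed-order derivative of $A-\bar A$ has conditional variance at most $Ch^\tau/n$, by (7) and (13). Sobolev's embedding in the bounded dimension $s_1$ gives

$$\sup_{\|v\|\le1}\|A(v)-\bar A(v)\|=O_P\big((h^\tau/n)^{1/2}\big)=o_P(h^\gamma).$$

Lemma 1 and (13) give $\|\bar A(v)-\bar A(0)\|\le Ch^\gamma\|v\|$ and $\bar A(0)=A_0+o_P(h^\gamma)$, where

$$A_0=E_W\{UU^TM_1(\Delta)\}=M_1(0)\{\Sigma+O(\epsilon)\}.$$

Choose $\eta$ small and $L_0$ large. With probability tending to one, $w^TA(v)w\ge ch^\gamma\|w\|^2$ for all $w$ and all $\|v\|\le\eta$.

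Since $\mathcal S(0)=o_P(h^\gamma)$, we have $v^T\mathcal S(v)<0$ on $\|v\|=\eta$. Hence $\mathcal S$ has a zero $\hat v$ in this ball. By strong monotonicity it is unique and is $o_P(1)$. By (11), $\|\tilde\beta-\beta\|\le\eta h/4$ when $L_0$ is large, so this zero gives the solution nearest to $\tilde\beta$. It follows that

$$\hat\beta-\beta=h\{A_0+o_P(h^\gamma)\}^{-1}\mathcal S(0).\tag{16}$$

The asymptotic covariance $h^2A_0^{-1}\Gamma_0A_0^{-1}/N$ has eigenvalues of order $h^{2+\tau-2\gamma}/n=h^{2-\kappa}/n$.

*The variance estimator.* We have already shown that $\hat A=A(\hat v)=A_0+o_P(h^\gamma)$. For $\|v\|\le1$, both $\psi$ and $\psi'$ at the $i$th argument are dominated by $C(1+|\varepsilon_i-\Delta_i|/h)^{-1}$. This envelope has conditional second moment $O(h^\tau)$. Replacing $\hat U$ by $U$ and then $\hat v$ by $0$ therefore changes $\hat\Gamma$ by $o_P(h^\tau)$.

The resulting average has mean $\Gamma_0+O(h^{2\gamma}\epsilon^2)$ and variance $O(h^\tau/n)$. Thus $\hat\Gamma=\Gamma_0+o_P(h^\tau)$. This proves (i) and (ii).

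If $h/\delta\to\infty$, then $\epsilon\to0$, and (14)–(16) give

$$\hat\beta-\beta=\frac{h}{NM_1(0)}\Sigma^{-1}\sum_{I_2}U_i\psi(\varepsilon_i/h)+o_P\big((h^{2-\kappa}/n)^{1/2}\big).$$

Average this expansion with its counterpart on $I_1$. Since $h^2E\psi^2(\varepsilon/h)/M_1(0)^2=G(h)/F(h)^2$, part (iii) follows. ∎

### 6.4. Proof of Theorem 4

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. If $\sqrt p$ has a square integrable gradient and $\mathcal I$ is the Fisher information matrix for location, then

$$H^2(p(\cdot-v),p)\le v^T\mathcal Iv/4.\tag{17}$$

Near zero, $f'(y)^2/f(y)\le C|y|^{\kappa-3}$. Split the Hellinger integral at $|y|=2|t|$. Outside, use this derivative bound. Inside, use (8) for a pole and Hölder continuity of order $a$ for a cusp. This gives

$$H^2(f(\cdot-t),f)\le C|t|^\kappa\qquad(|t|\le1).\tag{18}$$

Fix a base parameter with $s_{\min}\ge2c_1$ that satisfies (B1) with $R_0/2$. Let $\omega$ be smooth, with $0\le\omega\le1$, equal to $1$ on $[-1/2,1/2]$ and supported on $[-1,1]$. Each perturbation below has supremum norm $O(\delta)$ and Hölder norm $O(\eta)$. For a small constant $\eta$ it therefore stays in $\Theta$, after its integral is moved into $\mu$.

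**Part (i).** Add $\eta\delta\sum_{k=1}^K\theta_k\omega'(2Kz-2k+1)$ to $g_l$, with $\theta\in\{0,1\}^K$. By (18), neighbouring vertices have $H^2\le Cn(\eta\delta)^\kappa/K\le1/2$.

By Assouad's lemma [20, Theorem 2.12], every estimator of $\theta$ has maximal expected Hamming error at least $cK$. This error is at most $K$, so it exceeds $cK/2$ with probability at least $c/2$. Rounding $\hat g_l$ to the nearest vertex proves (i).

**Parts (ii) and (iii).** We put a prior on the functions and compare the two mixtures obtained with slopes $\beta_1$ and $\beta_1+t$. We shall prove

$$H^2\le CK(t/\delta)^{\alpha'},\tag{19}$$

where $\alpha'=2$ in case (ii). Taking $t=c\delta K^{-1/\alpha'}$ makes the total variation distance at most $1/2$. Le Cam's two-point argument then gives both claims.

All prior coefficients $\theta$ are independent, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This density has finite Fisher information. Given the design, and after subtracting known terms, the observations are

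$$\mathbf y=\Phi\theta+\varepsilon\qquad\text{or}\qquad\mathbf y+t\mathbf x.$$

Here $\Phi$ depends only on the $Z_{iT}$, and $\mathbf x=(X_{i1})_i$. For any nonnegative definite matrix $Q$ that depends only on the $Z_{iT}$ and on variables independent of the design, the conditional expectation of $\mathbf x^TQ\mathbf x$ is at most $C\operatorname{tr}Q$.

*Cusp.* Add $\sum_{k=0}^K\vartheta_k\omega(Kz-k)$ to one active function $g_l$, where $\vartheta_k=\eta\delta\theta_k$. By (17), it suffices to show $E\mathcal I_{11}\le C\delta^{\kappa-2}$, where $\mathcal I$ is the information matrix of $\mathbf y$ given the design.

The first score is $E\{(f'/f)(\varepsilon_1)\mid\mathbf y\}$. The part with $|\varepsilon_1|>\delta$ has second moment at most $C\delta^{\kappa-2}$.

For the remaining part, let $k$ be the integer nearest to $KZ_{1l}$. Condition also on the $\vartheta_{k'}$ with $k'\ne k$, which can only increase the second moment. Let $\varpi$ be the density of $\vartheta_k$ given these coefficients and $y_2,\dots,y_n$. It is supported on $[-\delta,\delta]$. By Young's inequality, the conditional second moment is

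$$\int\frac{\{(f'1_{[-\delta,\delta]})*\varpi\}^2}{f*\varpi}\le\frac{\|f'1_{[-\delta,\delta]}\|_1^2\,\|\varpi\|_2^2}{f(3\delta)}\le C\delta^{2a}\|\varpi\|_2^2.$$

Let $\varpi_0$ be the prior density of $\vartheta_k$, and put $\omega_j=\omega(KZ_{jl}-k)$. Bayes' formula and Jensen's inequality give

$$E\|\varpi\|_2^2=E\varpi(\vartheta_k)\le\frac C\delta\,E\int\prod_{j\ge2}\frac{f(\varepsilon_j)}{f(\varepsilon_j+(\vartheta_k-v)\omega_j)}\,\varpi_0(v)\,dv.$$

For $|s|\le1$ the ratio $f/f(\cdot+s)$ is bounded, so (18) gives $\int f^2/f(\cdot+s)\le1+C|s|^\kappa$. Also $P(\omega_j\ne0\mid Z_1)\le C/K$. The right side is therefore at most

$$C\delta^{-1}(1+C\delta^\kappa/K)^n\le C\delta^{-1}.$$

Since $2a-1=\kappa-2$, this proves (19).

*Pole.* Take a smooth dyadic partition $\sum_{j\ge0}\chi_j^2=1$ of $\mathbb R\setminus\{0\}$. For $j\ge1$, $\chi_j=\chi(2^j\cdot)$ is supported on $2^{-j-1}\le|y|\le2^{-j+1}$, and $\chi_0$ vanishes on $|y|<1/2$.

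Give observation $i$ the label $\sigma_i=2^{-j}$ with probability $\chi_j^2(\varepsilon_i)$, and reveal the labels. This can only increase $H^2$. We have $\int f\chi_j^2\asymp2^{-j\kappa}$ and $|f'/f|\le C(1+1/|y|)$. Hence $P(\sigma_i\le x)\le Cx^\kappa$, and the conditional law of $\varepsilon_i$ has Fisher information at most $C\sigma_i^{-2}$.

Shifting $(\theta,\varepsilon)$ by $t(v,\mathbf x-\Phi v)$ shifts $\mathbf y$ by $t\mathbf x$. By (17) and data processing, the conditional $H^2$ is at most $Ct^2\mathbf x^TQ\mathbf x$, where

$$\mathbf x^TQ\mathbf x=\inf_v\Big\{\sum_i\frac{(x_i-(\Phi v)_i)^2}{\sigma_i^2}+\|v\|^2\Big\}.$$

Since $H^2\le2$ and $\alpha'\le2$, the unconditional distance satisfies

$$H^2\le CE\min(1,t^2\operatorname{tr}Q)\le Cn\,t^{\alpha'}EQ_{11}^{\alpha'/2}.\tag{20}$$

We use one of two priors for a perturbed function:

$$\eta\delta\sum_{k=0}^K\sum_{s=0}^n\theta_{ks}4^{-s}\,\omega(Kz-k)(Kz-k)^s,\tag{21}$$

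$$\eta\delta\sum_{s\ge0}\sum_{k=0}^{2^sK}\theta_{ks}2^{-s\varrho}\,\omega(2^sKz-k),\qquad r<\varrho<1.\tag{22}$$

For (21) put $\varrho=1$. The Hölder norms of both series are $O(\eta)$, because the weights $4^{-s}(1+s)^{\bar r+1}$ and $2^{-s(\varrho-r)}$ are summable.

For a perturbed function $g_l$ and $j\ge2$, put $d_{jl}=K|Z_{jl}-Z_{1l}|$ and

$$\Lambda_{jl}=\begin{cases}\min\{36\,d_{jl}^{-2\varrho},\ 1+\delta^2/\sigma_j^2\},&d_{jl}<3/2,\\ 1,&\text{otherwise.}\end{cases}$$

All $\Lambda_{jl}\ge1$. We claim that

$$Q_{11}\le\min\Big\{\sigma_1^{-2},\ (\eta\delta)^{-2}\prod_{j\ge2}\Lambda_{jl}\Big\}.\tag{23}$$

The first bound comes from $v=0$. For the second, let $\mathcal A$ be the set of $j$ with $d_{jl}<3/2$ for which the first entry attains the minimum. Put $\Pi^2=\prod_{\mathcal A}\Lambda_{jl}$. We construct a function in the span of the prior basis with these properties:

- it equals $1$ at $Z_{1l}$;
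- it vanishes at $Z_{jl}$ if $j\in\mathcal A$ or $d_{jl}\ge3/2$;
- it is bounded by $\Pi$, and its coefficient norm is at most $\Pi/(\eta\delta)$.

For (21), let $k$ be nearest to $KZ_{1l}$. Put $y=Kz-k$ and $z_j=KZ_{jl}-k$, and take

$$\omega(y)\prod_{j\in\mathcal A}\frac{y-z_j}{z_1-z_j}.$$

The polynomial norm $\sum_s|p_s|4^s$ is submultiplicative, and it is at most $6/d_{jl}$ for each factor. This gives the required bounds.

For (22), take the bump centred nearest to $Z_{1l}$ at the least level $s\ge0$ such that $\frac32 2^{-s}\le d_{jl}$ for all $j\in\mathcal A$. Its coefficient is $2^{s\varrho}/(\eta\delta)\le\Pi/(\eta\delta)$.

In either case,

$$Q_{11}\le(\eta\delta)^{-2}\,\Pi^2\Big(1+\sum_{j\notin\mathcal A,\ d_{jl}<3/2}\delta^2/\sigma_j^2\Big),$$

which implies (23).

Put $q=(\alpha'-\kappa)/2\in(0,1)$. The tail bound for $\sigma_1$ gives

$$E\min(\sigma_1^{-2},w)^{\alpha'/2}\le Cw^q\quad(w>0),\qquad E\min(1,\delta^2/\sigma_1^2)\le C\delta^\kappa.\tag{24}$$

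Suppose $s_2\ge2$. Use (21) independently for two active functions $g_l$ and $g_{l'}$. Take the geometric mean of their bounds in (23), and put $\Lambda_j=(\Lambda_{jl}\Lambda_{jl'})^{1/2}$.

Suppose $s_2=1$. Put $\Lambda_j=\Lambda_{jl}$. Use (21) if $r\ge1$. If $r<1$, use (22) with $\varrho$ close to $r$. In either case we can arrange that $\alpha'<2\kappa+1/\varrho$.

In all cases,

$$E(\Lambda_j^q\mid Z_1)\le1+C\delta^\kappa/K.\tag{25}$$

To prove this, we bound the expectation of $\Lambda_j^q-1$ on two events.

On $\sigma_j>\delta$ we have $\Lambda_j^q-1\le\delta^2/\sigma_j^2$, and $\Lambda_j=1$ outside a design event of probability $C/K$. Now use (24).

On $\sigma_j\le\delta$, which has probability at most $C\delta^\kappa$, first consider two functions. Each factor $\Lambda_{jl}^{q/2}$ is at most $1+Cd_{jl}^{-q}1(d_{jl}<3/2)$. Since $q<1$, (B2) shows that their product exceeds $1$ by at most $C/K$ on average.

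For one function, choose $0\le\kappa'<\min(\kappa,2q)$ with $\varrho(2q-\kappa')<1$. This is possible because $2q<\kappa+1/\varrho$. Then

$$\Lambda_j^q-1\le C\,d_{jl}^{-\varrho(2q-\kappa')}\,1(d_{jl}<3/2)\,(\delta/\sigma_j)^{\kappa'}.$$

Its expectation on $\sigma_j\le\delta$ is at most $C\delta^\kappa/K$. This proves (25).

Given $Z_1$, the $\Lambda_j$ are independent of one another and of $\sigma_1$. By (23)–(25),

$$EQ_{11}^{\alpha'/2}\le C\delta^{\kappa-\alpha'}(1+C\delta^\kappa/K)^n\le C\delta^{\kappa-\alpha'}.$$

Substitution in (20) proves (19). ∎

### 6.5. Proof of Theorem 5

The subcells have length $w\asymp x^{1/r_1}/K$. By (12), with probability tending to one, $\sup_J|\hat q-q^*|\le\delta(\log n)^{2/\kappa}$ for every $J$. Apply Markov's polynomial inequality to $\hat q-q^*$, and Taylor's formula to $g_l-q^*$. The oscillation of $\hat g_l-g_l$ on every subcell is then at most

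$$C\delta x(\log n)^{2/\kappa}\le Ct/\log n.$$

Condition on such an outcome of $I_1$ and $I_2$ with $\hat S=S$ and $\hat T=T$.

The difference $\varepsilon-\varepsilon'$ of two independent errors is symmetric and unimodal, as a convolution of such laws. Since $2\kappa<1$, its density is at most $C|y|^{2\kappa-1}$. Together with $P(|\varepsilon|\le t/2)\ge ct^\kappa$, this gives

$$p_0=P(|\varepsilon-\varepsilon'|\le t)\asymp t^{2\kappa}.$$

Let $\mathcal N$ be the number of pairs in $I_3$ that share a subcell. Its mean is of order $n^2w$ and its variance is $O(n^2w+n^3w^2)$. Hence, with probability tending to one,

$$\mathcal Np_0\asymp n^2wt^{2\kappa}\asymp(\log n)^6.$$

Also with probability tending to one, every subcell contains at most $N_*=C(nw+\log n)$ points. Note that $N_*t^\kappa\to0$. Condition on values of the $Z_{il}$ with these properties. The matching indicators of different subcells are now independent.

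At the grid point nearest to $\beta$, the expression in (5) differs from $\varepsilon_i-\varepsilon_j$ by $O(t/\log n)$. Each pair therefore matches with probability at least $(1-o(1))p_0$. By (8), two overlapping pairs both match with probability at most $Cp_0t^\kappa$. Two disjoint pairs both match with probability at most $p_0^2$. Bonferroni's inequality and $N_*t^\kappa\to0$ show that the expected number of matched subcells is at least $(1-o(1))\mathcal Np_0$.

Now let $\|\beta'-\beta\|\ge t\log n$. By (B3), each pair has $|(X_i-X_j)^T(\beta'-\beta)|\ge ct\log n$ with conditional probability at least $c$. Given this event, it matches with probability at most

$$Ct(t\log n)^{2\kappa-1}=o(p_0).$$

Otherwise it matches with probability at most $p_0$, by unimodality. The expected number of matched subcells is thus at most $(1-c/2)\mathcal Np_0$.

The grid has polynomial size. Chernoff's bound and a union bound give $\|\check\beta-\beta\|<t\log n$ with probability tending to one. ∎

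### 6.6. Proof of Theorem 6

Inequality (10) with $L_n=0$ and regular tuning gives $E_W|\bar u-u_0|^2\le Ch_1^6$ with probability tending to one. This step does not use (B5). Since $\psi'$ is bounded and Lipschitz,

$$\hat F=E\psi'(\varepsilon/h_1)+O_P(h_1^2).$$

If $f$ is singular, the expectation is of exact order $h_1^\gamma$ with $\gamma<3/2$. Hence $|\hat\gamma-\gamma|\le C/\log n$ with probability tending to one. The chosen values of $K$, $\delta$ and $n\delta^\gamma$ are then within fixed factors of those required.

If $f$ has finite Fisher information, then $f$ is bounded and $f'\in L_2$. By Cauchy–Schwarz,

$$E\psi'(\varepsilon/h_1)=-2h_1\int_0^\infty\psi(v/h_1)f'(v)\,dv\le Ch_1^{3/2}.$$

So regular tuning is chosen with probability tending to one.

Theorems 1–3 were proved for all tuning sequences within fixed factors of (2). We may therefore apply them conditionally on the reserved observations. ∎

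## 7. Conclusion

For symmetric unimodal errors with a pole or a sharp cusp, modal regression has the oracle property at rates polynomially faster than $n^{-r/(2r+1)}$ and $n^{-1/2}$. In the setting of Theorem 4, the rate for the functions is minimax up to constants. So is the rate for the coefficients when $s_2\ge2$ or $\alpha>2$. In the remaining case, $s_2=1$ and $\alpha\le2$, we determine the minimax exponent but not the subpolynomial factor.

The results require known $r$, boundedly many active variables and sufficiently large tuning constants. Steps 1 and 2 use global minimizers of nonconvex criteria, and we give no computational guarantee for them.
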